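# Strong unitary designs of every order from products of sparse exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Bouland, Brandão, Docter, Hayden and Xu showed that a product of $\ell$ exponentials, each of a sum of $m$ random phased permutations, approximates a Haar unitary of dimension $N=2^n$ against $k\ll N^{1/8}$ parallel queries. They conjectured adaptive security. We prove the conjecture, allow inverse, transpose, conjugate and controlled queries, and determine how long the product must be. Fix $m\ge2$ and $\eta>0$, and let $N$ be large. For $2\le k\le N^{1-\eta}$ and error $\epsilon\le1/4$, the required length is $\Theta(\log(k/\epsilon))$. For $N\le k\le N^2/2$ and error $1/4$, it is $k/N$ up to a factor $\mathrm{poly}(n)$. The upper bounds hold whenever random phased permutations alternate with a layer whose mean collision probability is bounded away from one. Length $O(\eta^{-1}\log(N/\epsilon))$ even puts the product within total variation distance $\epsilon$ of an exact design of order $N^{1-\eta}$. The main step converts an uncertainty principle for one matrix into a contraction of irreducible representations that is exponential in their degree.

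## 1. Introduction

A unitary design replaces the Haar measure in experiments that use the unitary a limited number of times. One way to build designs, and pseudorandom unitaries (PRUs), is to start from random permutations, for which good classical substitutes are known. Two questions then arise: how many permutations are needed to withstand $k$ queries, and which kinds of queries can be allowed?

Chen et al. [CBB+24] studied the ensemble
$$
V=Z_L\,e^{i\theta_mA^{(\ell)}}\cdots e^{i\theta_mA^{(1)}}Z_R,\qquad A^{(i)}=\frac1{\sqrt{2m}}\sum_{a=1}^m\big(Z^{(i)}_a+Z^{(i)\dagger}_a\big).\tag{1.1}
$$
The $Z$'s are independent *random phased permutations*, that is, uniform permutation matrices with independent uniform phases. The angles $\theta_m=O(1)$ are those of [CBB+24]. They make the coefficient of the empty word vanish when an exponential is expanded in the free group. The main theorem of that paper bounds the diamond distance between the $k$-fold channels of $V$ and of a Haar unitary by
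$$
O\!\left(\frac{k^8\ell^8m^4n^8}{N}+\frac{k^4}{m^\ell}\right).\tag{1.2}
$$
This covers parallel forward queries with $k\ll N^{1/8}$. Adaptive security was left as a conjecture.

We remove both restrictions. A *strong query* applies one of $U,U^\dagger,U^T,\bar U,I$, selected coherently by a control register. Let $\ell^*(k,\epsilon)$ be the least $\ell$ for which no algorithm making $k$ adaptive strong queries distinguishes (1.1) from Haar with advantage above $\epsilon$.

**Theorem 1.1 (Optimal length).** Fix $m\ge2$ and $\eta\in(0,1)$. For all sufficiently large $n$, all $2\le k\le N^{1-\eta}$ and all $0<\epsilon\le1/4$,
$$\ell^*(k,\epsilon)=\Theta_{m,\eta}\big(\log(k/\epsilon)\big).$$

**Theorem 1.2 (Every order).** Fix $m\ge2$. For all sufficiently large $n$, all $k\ge2$ and all $0<\epsilon\le1/4$,
$$\ell^*(k,\epsilon)=O\big(n^8(1+k/N)\log(N/\epsilon)\big).$$
If $k\le N^2/2$, then also $\ell^*(k,\epsilon)=\Omega_m(k/(nN))$.

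### 1.1 Main results

The upper bounds use only one statistic of the exponentials. Let $W$ be any random or fixed unitary, called the *layer*, and put
$$
q:=\frac1N\,\mathbb E\sum_{x,y}|W_{yx}|^4\in[1/N,1],\qquad V_\ell:=Z_\ell W_\ell Z_{\ell-1}\cdots Z_1W_1Z_0 .\tag{1.3}
$$
All factors are independent, and the $W_i$ are copies of $W$. The collision probability $q$ equals one only when $W$ is almost surely a phased permutation. Lemma 5.1 shows that (1.1) is distributed as such a product, with $q\le 1/(2m)+O(1/N)$.

Write $\mathrm{Adv}_k(V)$ for the largest advantage in distinguishing $V$ from Haar with $k$ adaptive strong queries. Write $\mathrm{Adv}^\to_k(V)$ for the same quantity when the adaptive queries are to $V$ alone. Computation and ancillas are unrestricted.

An *exact $k$-design* will mean a probability measure that agrees with Haar measure on all polynomials of total degree at most $2k$ in the entries of $U$ and $\bar U$. Let $\Delta_k(V)$ be the total variation distance from the law of $V$ to the set of exact $k$-designs. Acceptance probabilities are such polynomials, with values in $[0,1]$, so
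$$\mathrm{Adv}^\to_k\le\mathrm{Adv}_k\le\Delta_k .$$

**Theorem 1.3 (Short products).** For every layer and all $k,\ell\ge1$,
$$
\mathrm{Adv}^\to_k(V_\ell)\le\binom k2\Big(q^\ell+\frac4N\Big),\qquad
\mathrm{Adv}_k(V_\ell)\le Ck^{5/2}\Big(q^{\lfloor\ell/2\rfloor}+\frac2N\Big)^{1/2}.
$$

The next theorem is the main technical result.

**Theorem 1.4 (Long products).** There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $q<1$, $0<\epsilon<1$ and $\ell_0:=\lceil\log N/\log(1/q)\rceil$. Then $\Delta_k(V_\ell)\le\epsilon$ in each of these cases:

(a) $k\le N/n^6$ and $\ell\ge C\ell_0\,\log(N/\epsilon)/\log(N/k)$;

(b) $k$ is arbitrary and $\ell\ge C\ell_0\,n^7(1+k/N)\log(N/\epsilon)$.

Theorem 1.3 and Lemma 5.1 give a direct replacement for (1.2).

**Corollary 1.5.** For $2\le m\le cN$ and all $k,\ell$, the ensemble (1.1) satisfies $2\,\mathrm{Adv}^\to_k(V)\le k^2(m^{-\ell}+4/N)$. In particular, this bounds the diamond distance.

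**Corollary 1.6.** If quantum-secure one-way functions exist, then (1.1) with $m=2$, $\ell=\lceil\log^2n\rceil$ and pseudorandom phased permutations is a PRU secure against adaptive strong queries.

*Proof.* The strong bound of Theorem 1.3 is negligible for polynomial $k$. As in [CBB+24], round the phases and simulate the exponentials to negligible error. Then substitute pseudorandom functions and invertible pseudorandom permutations [Zha16]. The inverse, transpose and conjugate are products of the same form, so the reduction can answer all strong queries. ∎

The Hadamard transform has $q=1/N$, and a Hadamard gate on one qubit has $q=1/2$. Theorem 1.4(a) therefore gives the following.

**Corollary 1.7.** Fix $\eta\in(0,1)$, let $n$ be large, and let $k\le N^{1-\eta}$. Then $\Delta_k(V_\ell)\le1/N$ holds with $\ell=O(1/\eta)$ Hadamard transforms, or with $\ell=O(n/\eta)$ single-qubit Hadamard gates.

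For (1.1), these guarantees cannot be upgraded to multiplicative error. With probability $N^{-m\ell-2}$ all the permutations fix the point $1$, and then $|V_{11}|=1$. A Haar unitary has $\mathbb E|U_{11}|^{2k}\le(k/N)^k$. Constant multiplicative error at $k\le N^{1-\eta}$ therefore requires $m\ell\ge\eta k-O(1)$.

### 1.2 Proof idea

The last example shows that rare samples dominate the high moments. We discard such samples and prove a deterministic estimate for the others. Call a unitary *$(s,\delta)$-spread* if every submatrix with at most $s$ rows and at most $s$ columns has operator norm at most $\delta$.

**Low degrees.** The relevant representations consist of traceless tensors with $j$ upper and $j$ lower indices. If such a tensor is invariant under phased permutations, a constant fraction of its upper indices are repeats, except with exponentially small probability. After a spread unitary is applied, that many repeats are exponentially unlikely. This gives a contraction by $\delta^{j/16}$ for $j\le s$. Since the exponent grows with $j$, the dimension factor $N^{O(j)}$ costs no factor of $k$ in length.

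**Producing spread matrices.** A third-moment bound gives weak spreading. The contraction turns it into a design of order $n$, whose entries are nearly as small as possible. Two such matrices, separated by random phases, are spread up to $s=N/n^6$.

**High degrees.** We bound the projector onto invariant vectors by the square of a degree-$O(s)$ polynomial in the diagonal Lie algebra generators. An exact $s$-design averages this square correctly, however large the representation is. This gives contraction by $e^{-cs}$ at all higher degrees.

Short products are handled separately, by path recording.

### 1.3 Road map

Sections 2 and 3 contain notation and background. Section 4 proves the contraction and spreading lemmas. Section 5 derives Theorems 1.4, 1.1 and 1.2. Appendix A proves Theorem 1.3 and uses only Lemma 3.2.

### 1.4 Related work

Metger, Poremba, Sinha and Yuen introduced the permutation–phase–Clifford ensemble [MPSY24]. Ma and Huang proved its adaptive security and constructed PRUs secure against inverse queries [MH25]. Schuster et al. added transposes and conjugates [SML+25]. Other constructions use the parallel Kac walk [LQS+25] or five phase layers [GKT26]. Thus the existence of strong PRUs is known, and the content of Corollary 1.6 is the ensemble and its length. Appendix A adapts the method of [MH25, SML+25].

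Those security bounds stop at or below $k\approx\sqrt N$. Brakerski, Ozer and Silberstein reach $\sqrt N$ for nonadaptive strong queries and ask for an efficient adaptive counterpart [BOS26]. Huang, Ramkumar and Wright reach $cN$ strong queries with $O(n)$ random phase layers [HRW26]. Their layers are separated by generic unitaries that are not known to be efficiently implementable. Theorem 1.4 applies to every layer with $q<1$ and to every order. For $k\le N^{1-\eta}$, Corollary 1.7 needs only a constant number of explicit layers and random phased permutations.

Estimating one irreducible representation at a time is also the approach of [HRW26]. Li et al. obtain optimal gate counts for high-order designs using degree-dependent contraction and the exclusion of rare samples [LHL+26]. We count layers and random permutations, and do not improve their gate counts. The passage to exact designs follows the classical idea of [AGM03, AL13]. The covering argument in Lemma 4.4 is that of Maurey and Rudelson–Vershynin [RV08].

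## 2. Notation

The letters $c,C$ denote positive absolute constants that may change between lines. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for vector and Schatten norms, and $(N)_t=N(N-1)\cdots(N-t+1)$.

Let $G$ be the group of phased permutations, so that $Z$ is Haar distributed on $G$. The law of $V_\ell$ is invariant under left and right multiplication by $G$. Hence $V_{\ell+\ell'}$ is distributed as a product of independent copies of $V_\ell$ and $V_{\ell'}$. Both $\mathrm{Adv}_k(V_\ell)$ and $\Delta_k(V_\ell)$ are nonincreasing in $\ell$.

## 3. Preliminaries

### 3.1 Representations

The irreducible representations $\pi_\lambda$ of $U(N)$, of dimension $d_\lambda$, are indexed by nonincreasing $\lambda\in\mathbb Z^N$. The polynomials of degree at most $2k$ are spanned by the matrix coefficients with $\|\lambda\|_1\le2k$.

Let $P_\lambda=\mathbb E\,\pi_\lambda(Z)$ be the projector onto $G$-invariant vectors. It vanishes unless $\sum_a\lambda_a=0$. In that case we call $j=\|\lambda\|_1/2$ the *level* of $\lambda$.

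For $i\ge1$, let $E_i^\pm$ project onto the coordinates $\{a:\pm\lambda_a\ge i\}$. A representation of level $j$ embeds in $\mathcal H_j=(\mathbb C^N)^{\otimes j}\otimes(\overline{\mathbb C^N})^{\otimes j}$. Its unit highest weight vector $v_\lambda$ is the tensor product of the top exterior powers of the ranges of the $E_i^+$ and the conjugate ranges of the $E_i^-$. We use three consequences.

- The sum of $d_\lambda^2$ over level $j$ is at most $N^{4j}$.
- Every vector of $\pi_\lambda$ is *traceless*: contracting one of the first $j$ indices with one of the last $j$ gives zero. This holds for $v_\lambda$ because $E_1^+E_1^-=0$, and the group action preserves it.
- For invertible $g$, with determinants taken on the ranges of the projectors,
$$
\langle v_\lambda,\pi_\lambda(g)v_\lambda\rangle=\prod_i\det(E_i^+gE_i^+)\,\det(E_i^-g^{-1}E_i^-).\tag{3.1}
$$

### 3.2 Concentration

If $F:U(N)\to\mathbb R$ is $K$-Lipschitz for $\|\cdot\|_2$, then under Haar measure [MM13]
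$$
\mathbb Ee^{F-\mathbb EF}\le e^{CK^2/N},\qquad \Pr[|F-\mathbb EF|\ge t]\le2e^{-cNt^2/K^2}.\tag{3.2}
$$
We also use Dudley's inequality [Ver18, Theorem 8.1.6]. Suppose a process has subgaussian increments for a metric with covering numbers $\mathcal N(t)$. Then, with probability at least $1-2e^{-u^2}$, all its increments are at most $C\big(\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt+u\cdot\mathrm{diam}\big)$.

### 3.3 From contraction to exact designs

**Lemma 3.1.** Let $\mathcal E$ be an event of probability at least $1-p$, defined jointly with $V_\ell$. Suppose that
$$\big\|P_\lambda\,\mathbb E[\pi_\lambda(V_\ell)\mid\mathcal E]\,P_\lambda\big\|\le\beta_j\le1$$
for every $\lambda$ of level $j$, $1\le j\le k$. Then
$$\Delta_k(V_{L\ell})\le(4p)^{L/2}+\gamma,\qquad\gamma:=\sum_{j=1}^kN^{4j}\beta_j^{L/2}.$$

*Proof.* Write $V_{L\ell}$ as $L$ independent blocks, with a fresh $Z$ between blocks and at both ends. Condition on $\mathcal E$ holding in at least half of the blocks. This changes the law by at most $2^Lp^{L/2}$.

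The resulting law $\nu$ has Fourier coefficients $\hat\nu(\lambda)=\mathbb E_\nu\pi_\lambda$ of norm at most $\beta_j^{L/2}$ at level $j$. They vanish if $\sum_a\lambda_a\ne0$. Put
$$h(U)=\sum_{1\le\mathrm{level}(\lambda)\le k}d_\lambda\,\mathrm{Tr}\big(\hat\nu(\lambda)\pi_\lambda(U)^\dagger\big).$$
The index set is closed under duality, so $h$ is real. Also $|h|\le\gamma$. By Schur orthogonality, the probability measure $(\nu+(\gamma-h)\,dU)/(1+\gamma)$ is an exact $k$-design. Its distance from $\nu$ is at most $\gamma$. ∎

### 3.4 Second moments

Let $\Pi_=:=\sum_x|xx\rangle\langle xx|$. Let $\Pi_\Omega$ project onto $N^{-1/2}\sum_x|xx\rangle$, and let $\Pi_{\rm sym}$ project onto the symmetric subspace.

**Lemma 3.2.** Put $\rho=((N+1)q-2)/(N-1)$, so that $|\rho|\le q$. For $V=V_\ell$,
$$
\begin{aligned}
\mathbb E\,(V\otimes V)^\dagger\Pi_=(V\otimes V)&=\rho^\ell\Pi_=+\tfrac{2(1-\rho^\ell)}{N+1}\Pi_{\rm sym},\\
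\mathbb E\,(V\otimes\bar V)^\dagger(\Pi_=-\Pi_\Omega)(V\otimes\bar V)&=\rho^\ell(\Pi_=-\Pi_\Omega)+\tfrac{1-\rho^\ell}{N+1}(I-\Pi_\Omega).
\end{aligned}
$$
Both operators have norm at most $q^\ell+2/N$. The same holds with $V^\dagger$, $V^T$ or $\bar V$ in place of $V$.

*Proof.* A $G$-invariant operator supported on the symmetric subspace is a combination of $\Pi_=$ and $\Pi_{\rm sym}$. For $\ell=1$, the first average has trace $N$ and diagonal entry $q$ at $|xx\rangle$, which determines it. Iterate to get the first identity. Take a partial transpose to get the second. Transposition and conjugation preserve the form (1.3) and the value of $q$. ∎

## 4. New lemmas

### 4.1 Invariant traceless tensors have repeated indices

**Lemma 4.1.** Let $32j\le N$, and let $\xi\in\mathcal H_j$ be a traceless $G$-invariant unit vector. Measure it in the computational basis to obtain $(x,y)\in[N]^j\times[N]^j$. The probability that at least $j/2$ values occur exactly once in $x$ is at most $(32j/N)^{j/8}$.

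*Proof.* By permutation invariance, the amplitude of $(x,y)$ depends only on the partition $\Pi$ of the $2j$ positions by equal values. Call it $\xi(\Pi)$. By phase invariance, we need only consider partitions in which each block $B$ has the same number $t_B$ of $x$-positions and $y$-positions. Call $B$ a singleton if $t_B=1$. The probability of $\Pi$ is $w(\Pi)=(N)_{|\Pi|}|\xi(\Pi)|^2$.

Let $e$ be a singleton of $\Pi$, and let $\Pi_{e,B}$ be obtained by merging $e$ with another block $B$. Contracting the two positions of $e$ gives
$$(N-|\Pi|+1)\,\xi(\Pi)=-\sum_{B\ne e}\xi(\Pi_{e,B}).$$
Apply Cauchy–Schwarz with weights $t_B+1$, whose sum is at most $2j$:
$$w(\Pi)\le\frac{2j}{N-j}\sum_{B\ne e}\frac{w(\Pi_{e,B})}{t_B+1}.$$

Let $w_r$ be the probability of exactly $r$ singletons. Sum this inequality over all partitions with $r$ singletons and over their singletons $e$. A merged partition has $r-1$ or $r-2$ singletons. A block with $t$ positions on each side arises from at most $t^2$ choices of $e$, each with weight $1/t$, and the values of $t$ sum to $j$. Hence
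$$r\,w_r\le\frac{4j^2}{N}(w_{r-1}+w_{r-2}).$$
For integers $r\ge j/4$, the tails $w_{\ge r}$ therefore satisfy $w_{\ge r}\le(32j/N)\,w_{\ge r-2}$. Starting from $r=\lceil j/2\rceil$, this can be applied at least $j/8$ times. ∎

### 4.2 Spread unitaries contract low levels

**Lemma 4.2.** Let $U$ be $(s,\delta)$-spread, with $s\le N$ and $\delta\le2^{-22}$. For every $\lambda$ of level $1\le j\le s$,
$$\|P_\lambda\pi_\lambda(U)P_\lambda\|\le\delta^{j/16}.$$

*Proof.* The $s$ largest entries of a column show that $\delta^2\ge s/N$, so Lemma 4.1 applies. Let $\xi,\xi'$ be invariant unit vectors of $\pi_\lambda$ in $\mathcal H_j$. Let $Q$ project onto the strings in which fewer than $j/2$ values occur exactly once in $x$. Then
$$\|(I-Q)\xi'\|\le(32\delta^2)^{j/16}\le(6\delta)^{j/8}.$$

We next bound $\|Q\pi_\lambda(U)\xi\|^2$. A string accepted by $Q$ has fewer than $3j/4$ different values. So more than $j/4$ of its positions repeat an earlier value.

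Since $Q$ acts only on the first $j$ registers, we may omit $\bar U^{\otimes j}$ on the last $j$ and measure those registers instead. Let $S$ be the set of values found there. By phase invariance, each of the first $j$ registers then lies in $\mathbb C^S$ before $U$ is applied, and in $U\mathbb C^S$ afterwards.

Measure these registers one at a time. Whatever the earlier outcomes, the next register is still supported in $U\mathbb C^S$. Both $S$ and the set of earlier outcomes have size at most $s$. The conditional probability of a repeat is thus at most $\delta^2$. A union bound over the set of repeating positions gives
$$\|Q\pi_\lambda(U)\xi\|^2\le2^j\delta^{j/2}.$$
Consequently,
$$|\langle\xi',\pi_\lambda(U)\xi\rangle|\le(6\delta)^{j/8}+(4\delta)^{j/4}\le(2^{11}\delta)^{j/8}\le\delta^{j/16}.\qquad∎$$

Lemma 3.1 and a geometric sum now give the following.

**Corollary 4.3.** If $V_\ell$ is $(s,\delta)$-spread with probability at least $1-p$, where $s\le N$ and $\delta\le2^{-22}$, then
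$$\Delta_s(V_{L\ell})\le(4p)^{L/2}+2N^4\delta^{L/32}.$$

### 4.3 From small entries to spreading

**Lemma 4.4.** Let $n\ge2$, and let $U_1,U_2$ be unitaries with entries of modulus at most $\mu\le1$. Let $D$ be diagonal with independent uniform phases. For each $s\le N$, the matrix $U_1DU_2$ is $(s,C\mu\sqrt s\,n^2)$-spread with probability at least $1-N^{-2}$.

*Proof.* Let $\mathcal K_1,\mathcal K_2$ be the images under $U_1^\dagger,U_2$ of the $s$-sparse vectors in the unit ball. We must bound the supremum over $\mathcal K_1\times\mathcal K_2$ of
$$X(u,v)=\mathrm{Re}\sum_zD_{zz}\bar u_zv_z .$$
This process vanishes at $(0,0)$. Since $\|u\|_2,\|v\|_2\le1$, Hoeffding's inequality shows that its increments are subgaussian for the metric $\|u-u'\|_\infty+\|v-v'\|_\infty$. The diameter is at most $4r$, where $r=\mu\sqrt s$.

Each $\mathcal K_i$ lies in the convex hull of $4N$ vectors of sup norm at most $\sqrt2\,r$. These are the columns of $U_1^\dagger$ or $U_2$, multiplied by $\pm\sqrt{2s}$ or $\pm i\sqrt{2s}$. By Hoeffding's inequality and a union bound over coordinates, every point of the hull is within $t\le4r$ of an average of $\lceil Cr^2n/t^2\rceil$ of them. Hence
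$$\log\mathcal N(t)\le Cr^2n^2/t^2 .$$
For $t\le1$, choosing supports and Euclidean nets also gives $\log\mathcal N(t)\le Cs\log(3N/t)$.

Use the second bound below $t=\mu$ and the first above it. Since $\mu\ge N^{-1/2}$, the entropy integral is at most
$$C\mu\sqrt{sn}+Crn\log(4\sqrt s)\le Crn^2 .$$
Apply Dudley's inequality with deviation parameter $n$. ∎

### 4.4 Exact designs contract all levels

**Lemma 4.5.** Let $U$ be drawn from an exact $s$-design, with $s\le N$. For every $\lambda$ of level $j\ge1$,
$$\big\|\mathbb E\,\pi_\lambda(U)^\dagger P_\lambda\pi_\lambda(U)\big\|\le Ce^{-c\min(j,s)}.$$

*Proof.* Decrease $s$ so that $s\le j$. We may assume that $N$ is large, since otherwise the claim holds by adjusting $C$.

**Step 1: reduction to a polynomial.** The operators $H_x=d\pi_\lambda(|x\rangle\langle x|)$ commute and annihilate invariant vectors. Let $\omega\in\mathbb Z^N$ be their joint eigenvalue on a uniformly random vector of an orthonormal weight basis.

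Let $Y$ be a polynomial of degree at most $d=\lfloor s/2\rfloor$ with $Y(0)=1$. Then $P_\lambda\le|Y(H)|^2$. Since
$$\pi_\lambda(U)^\dagger H_x\pi_\lambda(U)=d\pi_\lambda(U^\dagger|x\rangle\langle x|U),$$
the conjugate of $|Y(H)|^2$ has degree at most $2s$ in $U,\bar U$. Its design average is therefore its Haar average, which is $\mathbb E|Y(\omega)|^2\,I$ by Schur's lemma. It suffices to find $Y$ with $\mathbb E|Y(\omega)|^2\le Ce^{-cs}$.

Put
$$b=j+\|\lambda\|_2^2/N,\qquad\tau^2=c_0s/b\le c_0,$$
where $c_0\le1/16$ is a small absolute constant. For $S$ uniform on $[-1,1]^N$, define
$$
\varphi(\omega)=\mathbb E_Se^{i\tau\langle S,\omega\rangle}=\prod_x\frac{\sin\tau\omega_x}{\tau\omega_x},\qquad
Y(\omega)=\mathbb E_S\sum_{t=0}^d\frac{(i\tau\langle S,\omega\rangle)^t}{t!}.
$$

**Step 2: $Y$ is close to $\varphi$.** By Schur's lemma, we can sample $\omega$ by drawing a Haar unitary $R$ and measuring the weight of $\pi_\lambda(R)v_\lambda$. Put $X^\pm=R(\sum_iE_i^\pm)R^\dagger$, so that $\mathrm{Tr}X^\pm=j$. The matrix $X=X^+-X^-=R\,\mathrm{diag}(\lambda)R^\dagger$ satisfies
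$$\|X(R)-X(R')\|_1\le2\|\lambda\|_2\|R-R'\|_2.\tag{4.1}$$

Let $\Theta$ be real diagonal with $\|\Theta\|\le1$. Apply (3.1), the inequality $\det M\le e^{\mathrm{Tr}(M-I)}$ for $M\ge0$, and $e^t-1\le t+t^2$ for $|t|\le1$. This gives
$$
\mathbb E[e^{\langle\Theta,\omega\rangle}\mid R]\le e^{\mathrm{Tr}X^+(e^\Theta-I)+\mathrm{Tr}X^-(e^{-\Theta}-I)}\le e^{\mathrm{Tr}X\Theta+2j\|\Theta\|^2}.\tag{4.2}
$$
Since $\mathbb EX=0$, (4.1) and (3.2) yield $\mathbb Ee^{\langle\Theta,\omega\rangle}\le e^{Cb\|\Theta\|^2}$.

For real $y$, the Taylor remainder of $e^{iy}$ is at most $|y|^{d+1}/(d+1)!\le2^{-d-1}e^{2|y|}$. Therefore
$$\mathbb E|Y-\varphi|^2\le2^{-s}\,\mathbb Ee^{4\tau|\langle S,\omega\rangle|}\le2^{1-s}e^{Cc_0s}\le2e^{-cs}$$
once $c_0$ is small. It remains to show that $\mathbb E\varphi(\omega)^2\le e^{-c\tau^2b}+Ce^{-cN}$. We distinguish two cases, using a constant $K\ge1$ fixed below.

**Step 3: the case $\|\lambda\|_2^2\ge KNj$.** Put $a=\|\lambda\|_2/N$ and $\Psi(u)=\sum_x\min(|u_x|,a)$. The function $\Psi$ is $1$-Lipschitz for $\|\cdot\|_1$.

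The entry $X_{xx}$ is distributed as $\sum_i\lambda_i\gamma_i/\sum_i\gamma_i$, with independent standard exponential variables $\gamma_i$. The ratio is independent of its denominator, and $\sum_i\lambda_i=0$. Thus
$$\mathbb EX_{xx}^2=\frac{\|\lambda\|_2^2}{N(N+1)},\qquad\mathbb EX_{xx}^4\le9a^4 .$$
The Paley–Zygmund inequality gives $\mathbb E\Psi(\mathrm{diag}X)\ge4c_1\|\lambda\|_2$ for an absolute $c_1\in(0,1)$. By (4.1) and (3.2), $\Psi(\mathrm{diag}X)\ge2c_1\|\lambda\|_2$ except with probability $2e^{-cN}$.

Let $t=c_1\|\lambda\|_2\le2j$. Apply (4.2) with $\Theta$ equal to $t/(4j)$ times each of the $2^N$ sign vectors:
$$\Pr\big[\|\omega-\mathrm{diag}X\|_1\ge t\mid R\big]\le2^Ne^{-t^2/(8j)}\le e^{-N},$$
where we now fix $K=16/c_1^2$. So $\Psi(\omega)\ge c_1\|\lambda\|_2$ except with probability $Ce^{-cN}$.

We have $\tau^2a^2\le c_0s/N\le1$ and $b\le2\|\lambda\|_2^2/N$. On the event just described, Cauchy–Schwarz therefore gives
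$$\sum_x\min(1,\tau^2\omega_x^2)\ge\tau^2\Psi(\omega)^2/N\ge c\tau^2b .$$
The required bound follows from $|\sin y/y|\le e^{-c\min(1,y^2)}$.

**Step 4: the case $\|\lambda\|_2^2<KNj$.** Now $b\le(K+1)j$. Let $S'$ be an independent copy of $S$, and put $g=e^{i\tau\,\mathrm{diag}(S-S')}$. Then
$$\mathbb E\varphi(\omega)^2=\mathbb E\langle v_\lambda,\pi_\lambda(R^\dagger gR)v_\lambda\rangle .$$
One of $E_1^\pm$ has rank at most $N/2$. Assume it is $E_1^+$; in the other case use $g^{-1}$ below. The ranks $h_i$ of the $E_i^+$ are then at most $N/2$ and sum to $j$.

Every determinant in (3.1) has modulus at most one, and $|\det M|^2\le e^{\mathrm{Tr}(M^\dagger M-I)}$. So the matrix element has modulus at most $e^{-F(R)^2/2}$, where
$$F(R)^2=\sum_i\|(I-E_i^+)R^\dagger gRE_i^+\|_2^2 .$$
If $g_0$ is the traceless part of $g$, then
$$\mathbb E_RF^2=\sum_i\frac{h_i(N-h_i)}{N^2-1}\|g_0\|_2^2\ge\frac j{2N}\|g_0\|_2^2 .$$
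In terms of the diagonal entries $g_x$, we have $\|g_0\|_2^2\ge\frac12\sum_{x\le N/2}|g_{2x-1}-g_{2x}|^2$. The summands are independent, lie in $[0,16\tau^2]$, and have mean at least $c\tau^2$. Hence $\mathbb E_RF^2\ge c\tau^2j$ except with probability $e^{-cN}$ over $g$.

Replacing $g$ by $g-I$ does not change $F$. Since $\|g-I\|\le2\tau$ and $\|\sum_iE_i^+\|\le j$, the function $F$ is $4\tau\sqrt j$-Lipschitz. By (3.2), its variance is at most $C\tau^2j/N$. It follows that $\mathbb E_RF\ge c\tau\sqrt j$, and that $F\ge\frac12\mathbb E_RF$ except with probability $2e^{-cN}$. Thus $\mathbb E\varphi^2\le e^{-c\tau^2j}+Ce^{-cN}$, as required. ∎

## 5. Proof of main results

### 5.1 Proof of Theorem 1.4

**Small entries.** By Theorem 1.3, the three-fold channel $\Phi$ of $V_{\ell_0}$ is within diamond distance $30/N$ of the Haar channel $\Phi_H$. Since $\Phi^4-\Phi_H=(\Phi-\Phi_H)^4$, each entry of $V_{4\ell_0}$ has sixth absolute moment at most
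$$6/N^3+(30/N)^4\le7/N^3 .$$
Except with probability $7N^{-1/2}$, all entries are therefore at most $N^{-1/12}$ in modulus. Bounding submatrices by their Hilbert–Schmidt norm shows that the matrix is then $(n,N^{-1/24})$-spread.

Corollary 4.3, with a large constant $L$, gives $\Delta_n(V_{\ell_1})\le N^{-2}$ for some $\ell_1=O(\ell_0)$. An exact $n$-design has $\mathbb E|U_{yx}|^{2n}\le(n/N)^n$. By Markov's inequality, all entries of $V_{\ell_1}$ have modulus at most $4\sqrt{n/N}$ except with probability $2N^{-2}$.

**Part (a).** The matrix $V_{2\ell_1}$ is distributed as $U_1DU_2$, with independent copies $U_1,U_2$ of $V_{\ell_1}$. By Lemma 4.4, it is $(k,\delta)$-spread with $\delta^2=Ckn^5/N$, except with probability $5N^{-2}\le1/(4N)$.

For $k\le N/n^6$ and large $n$, we have $\delta\le(k/N)^{1/24}\le2^{-22}$. Corollary 4.3 gives
$$\Delta_k(V_{2L\ell_1})\le N^{-L/2}+2N^4(k/N)^{L/768}.$$
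This is at most $\epsilon$ for $L\ge C\log(N/\epsilon)/\log(N/k)$.

**Part (b).** Put $s=\lfloor N/n^6\rfloor$ and $p=1/(4N)$. By (a), for some $\ell_2=O(n\ell_0)$ we can couple $V_{\ell_2}$ to a sample $U$ of an exact $s$-design so that $\mathcal E=\{V_{\ell_2}=U\}$ has probability at least $1-p$. Let
$$M_\lambda=P_\lambda\,\mathbb E[\pi_\lambda(V_{\ell_2})\mid\mathcal E]\,P_\lambda .$$
For a unit vector $\xi$, Jensen's inequality and Lemma 4.5 give
$$\|M_\lambda\xi\|^2\le2\,\mathbb E\|P_\lambda\pi_\lambda(U)P_\lambda\xi\|^2\le Ce^{-c\min(j,s)} .$$
For $1\le j\le s$ we also have $\mathbb E\pi_\lambda(U)=0$, and hence $\|M_\lambda\|\le2p$. Use this for bounded $j$, and the previous estimate for all other $j$. After decreasing $c$, we obtain $\|M_\lambda\|\le e^{-c\min(j,s)}$ at every level.

For $j\le k$ we have $\min(j,s)\ge j/(1+k/s)$. Lemma 3.1 gives
$$\Delta_k(V_{L\ell_2})\le N^{-L/2}+\sum_{j\ge1}\big(N^4e^{-cL/(1+k/s)}\big)^j .$$
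Thus $L\ge C(1+k/s)\log(N/\epsilon)$ suffices. ∎

### 5.2 The sparse exponential as a layer

**Lemma 5.1.** The ensemble (1.1) has the law of $V_\ell$ with layer $W=e^{i\theta_mA^{(1)}}$. Moreover, $|q-q_m|\le C/N$, where $0<q_m\le1/(2m)$ depends only on $m$.

*Proof.* The law of $W$ is invariant under conjugation by $G$. Conjugate the $i$th exponential by an independent uniform $g_i\in G$. The factors $Z_Lg_\ell$, $g_{i+1}^{-1}g_i$ and $g_1^{-1}Z_R$ are independent and uniform. This proves the first claim.

Expand the exponential in the free group as $\sum_wc_ww$, and put $q_m=\sum_w|c_w|^4$. Unitarity in the regular representation gives $\sum_w|c_w|^2=1$. The coefficient $c_w$ depends only on the reduced length of $w$, and it vanishes for the empty word. There are at least $2m$ words of each positive length. Hence $0<q_m\le1/(2m)$.

Now expand the four factors in $q=\mathbb E\sum_y|W_{y1}|^4$. A quadruple of unreduced words, of total length $r$, contributes its Taylor coefficient times
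$$\mathbb E\sum_y(w_1)_{y1}(w_2)_{y1}\overline{(w_3)_{y1}(w_4)_{y1}} .$$
In $q_m$, this expectation is replaced by the indicator that all four words reduce to the same element.

Follow the four paths from the point $1$, revealing permutation values as needed. Except with probability $O(r^2/N)$, no newly revealed value is a point already visited. In that case the sum equals the indicator. The sum always has modulus at most one, so its expectation differs from the indicator by $O(r^2/N)$.

Both quantities vanish unless every generator has total exponent zero in $w_1w_2w_3^{-1}w_4^{-1}$. For the expectation, this follows from invariance under $Z_a\mapsto e^{i\phi}Z_a$. For given word lengths, with $r$ even, at most $2^rm^{r/2}(r/2)!$ quadruples satisfy this condition. Summing the Taylor coefficients gives
$$|q-q_m|\le\frac CN\sum_{r\text{ even}}r^2(8|\theta_m|)^r\frac{(r/2)!}{r!}\le\frac CN .\qquad∎$$

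### 5.3 Proofs of Theorems 1.1 and 1.2

**Upper bounds.** For large $N$ we have $q\le1/2$, and so $\ell_0\le n$. Theorem 1.4(b) gives the upper bound in Theorem 1.2.

For Theorem 1.1, suppose first that $k/\epsilon\le N^{1/10}$. Then Theorem 1.3 gives advantage at most $\epsilon$ with $\ell=O(\log(k/\epsilon))$. Otherwise $\log(N/\epsilon)=O(\log(k/\epsilon))$, and Theorem 1.4(a) applies with $\ell=O(\eta^{-1}\log(k/\epsilon))$.

For the lower bounds, assume that $k\ge2$ and $\mathrm{Adv}_k(V)\le\epsilon\le1/4$.

**The term $\log(1/\epsilon)$.** Measure two copies of $V|1\rangle$ and compare the outcomes. By Lemma 3.2, the advantage is at least $|\rho|^\ell/2$. By Lemma 5.1, $\rho\ge q_m/2$ for large $N$. Thus $(q_m/2)^\ell\le2\epsilon\le\sqrt\epsilon$. This gives $\ell\ge1$ and $\ell=\Omega_m(\log(1/\epsilon))$.

**The term $\log k$, for $k\le N$.** Each exponent has norm at most $|\theta_m|\sqrt{2m}$. Truncating the product at total Taylor degree $r=O_m(\ell)$ therefore incurs error at most $1/2$. So $V|1\rangle$ has weight at least $3/4$ on some set of at most $M=(2m+1)^r$ basis states.

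Measure $k'=\min(k,\lfloor N^{1/4}\rfloor)$ copies. If $k'\ge4M$, Markov's inequality shows that more than $M$ outcomes fall in that set with probability at least $2/3$. In that event two outcomes coincide. For Haar, a coincidence has probability at most $N^{-1/2}$. Hence $k'<4M$, and $\ell=\Omega_m(\log k)$.

**The term $k/(nN)$, for $k\le N^2/2$.** We may assume $\ell\le k$. Apply $V$ to halves of $k$ maximally entangled states. Rounding all phases to precision $c_m/(k\ell)$ changes the resulting vector by at most $1/10$. So a fixed projector $Q$, of rank at most
$$(C_mNk\ell)^{N(m\ell+2)}=e^{O_m(\ell nN)},$$
accepts it with probability at least $0.99$.

The corresponding averaged Haar state $\sigma$ has
$$\mathrm{Tr}\,\sigma^2=\mathbb E|\mathrm{Tr}\,U|^{2k}/N^{2k}\le k!/N^{2k}\le2^{-k}.$$
Since $0.74\le\mathrm{Tr}\,Q\sigma\le(\mathrm{rank}\,Q\cdot\mathrm{Tr}\,\sigma^2)^{1/2}$, the rank is at least $2^{k-1}$. Thus $\ell=\Omega_m(k/(nN))$. ∎

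## Appendix A. Short products

We prove Theorem 1.3 by path recording. The recording maps and the hybrid argument follow [MH25, SML+25]. We replace their two-design hypothesis by Lemma 3.2, and use polar parts to make the ideal oracle exactly covariant. Assume $k<N/2$, since otherwise the bounds are trivial.

### A.1 Records

Consider the bosonic Fock space with modes $a_{yx},b_{yx}$, for $x,y\in[N]$. Call a particle a *record*, with row $y$ and column $x$. A basis state is *distinct* if no two records share a row or a column. Let $\Pi_{\rm dist}$ project onto these states.

Send a distinct state with $t$ records to the function
$$\sqrt{(N)_t}\prod_{a\text{-records}}Z_{yx}\prod_{b\text{-records}}\overline{Z_{yx}}\ \in L^2(G).$$
This defines an isometry $J$. Indeed, each such function has norm one. Different signed sets of columns give orthogonal functions, by phase invariance. If two states assign different rows to one column, the product of their functions is zero.

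The final state of an algorithm querying $Z$, viewed as a function of $Z$, is a purification of its average output. The purifying space is $L^2(G)$.

### A.2 Forward queries

Write $V=ZV''$, with $V''$ distributed as $V_\ell$. On states $|f\rangle$ consisting of $t$ $a$-records with different rows, define
$$|x\rangle|f\rangle\mapsto(N-t)^{-1/2}\sum_{y\text{ not a row of }f}|y\rangle\,a^\dagger_{yx}|f\rangle .$$
This is an isometry, because the output $y$ identifies the new record.

Write the true final state as $\sum_{x,y\in[N]^k}\prod_iZ_{y_ix_i}\,\alpha_{x,y}(V'')$. Running the algorithm with the isometry in place of $Z$ gives the unit vector
$$\psi(V'')=(N)_k^{-1/2}\sum_{x}\sum_{y\text{ distinct}}\alpha_{x,y}(V'')\otimes\prod_ia^\dagger_{y_ix_i}|\mathrm{vac}\rangle .$$
This is $\psi(I)$ with $V''$ applied to the column of every record. Its reduced state $\sigma$ on the algorithm's registers is therefore independent of $V''$.

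Let $\sigma'$ be the reduced state of $\Pi_{\rm dist}\psi(V'')$, averaged over $V''$. Then $\sigma'\le\sigma$. A union bound over pairs of records and Lemma 3.2 give
$$1-\mathrm{Tr}\,\sigma'\le\tbinom k2(q^\ell+2/N).$$
The vector $J\Pi_{\rm dist}\psi(V'')$ is the part of the true state with distinct $x_i$. The other monomials transform by different characters of the diagonal group. So the true average output also dominates $\sigma'$, and its trace distance from $\sigma$ is at most $1-\mathrm{Tr}\,\sigma'$.

For Haar $V''$, the same argument gives $\binom k2\cdot2/N$. The triangle inequality proves the first bound.

### A.3 Strong queries

Write $V=V'ZV''$, where $V',V''$ are independent products of lengths $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$. Put $\kappa=q^{\lfloor\ell/2\rfloor}+2/N$. Only states with at most $k$ records will occur.

**The ideal oracle.** Define
$$\mathsf L=\frac1{\sqrt N}\sum_{x,y}|y\rangle\langle x|\otimes a^\dagger_{yx},\qquad\mathsf R=\frac1{\sqrt N}\sum_{x,y}|x\rangle\langle y|\otimes b^\dagger_{yx}.$$
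The operator $N(\mathsf L^\dagger\mathsf L-I)$ is a sum of swaps, one for each $a$-record. Hence the polar part $\hat{\mathsf L}=\mathsf L(\mathsf L^\dagger\mathsf L)^{-1/2}$ is an isometry within $k/N$ of $\mathsf L$. The same holds for $\hat{\mathsf R}$. The operator
$$\mathsf O=\hat{\mathsf L}(I-\hat{\mathsf R}\hat{\mathsf R}^\dagger)+(I-\hat{\mathsf L}\hat{\mathsf L}^\dagger)\hat{\mathsf R}^\dagger$$
is a contraction, since its two terms have orthogonal ranges and orthogonal supports.

We use $\mathsf O$ to model $Z$. Exchanging rows with columns gives the model for $Z^T$, and exchanging $a$ with $b$ gives the model for $\bar Z$. Doing both gives $\mathsf O^\dagger$, the model for $Z^\dagger$. These exchanges respect distinctness and $J$, so we state the estimates for $Z$ only. For a controlled query, take direct sums over the control values. The identity branch contributes no error.

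Let $\mathcal Q$ be the unitary change of modes that fixes the vacuum and sends each matrix $M$ among $(a^\dagger_{yx})$ and $(b_{yx})$ to $V'MV''$. Then $\mathcal Q\mathsf O\mathcal Q^\dagger=V'\mathsf OV''$, and likewise for the other query types. Therefore the run with the ideal oracle in place of $Z$ equals $\mathcal Q$ applied to the run with $V'=V''=I$. Its acceptance probability does not depend on $V',V''$.

**Comparison with $Z$.** Let $\mathsf L_0$ act on a distinct state $|x\rangle|f\rangle$ with $t$ records by the formula of Section A.2 when $x$ is not a column of $f$. Set it to zero on all other basis states. Define $\mathsf R_0$ symmetrically: it takes an unused row and creates a $b$-record in a uniform superposition of unused columns.

Both maps are partial isometries. On their respective supports,
$$ZJ=J\mathsf L_0,\qquad Z^\dagger J=J\mathsf R_0 .$$
The support of $\mathsf L_0$ is orthogonal to the range of $\mathsf R_0$. Put
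$$\mathsf T=\mathsf L_0+\mathsf R_0^\dagger,\qquad\Gamma=\mathsf L_0^\dagger\mathsf L_0+\mathsf R_0\mathsf R_0^\dagger .$$
Then $\Gamma$ is a projector, and
$$ZJ\Gamma=J\mathsf T,\qquad\|(\mathsf O-\mathsf T)\Gamma\|\le3\sqrt{k/N}.\tag{A.1}$$

To prove the inequality, take a unit vector $\psi$ in the support of $\mathsf L_0$. Then $\mathsf R^\dagger\psi=0$, so $\mathsf O\psi=\hat{\mathsf L}\psi$. On the part of this support with $t$ records, $\Pi_{\rm dist}\mathsf L=\sqrt{1-t/N}\,\mathsf L_0$. Hence $\mathrm{Re}\langle\mathsf L_0\psi,\mathsf O\psi\rangle\ge1-2k/N$. By symmetry, $\mathrm{Re}\langle\chi,\mathsf O\mathsf R_0\chi\rangle\ge1-2k/N$ for unit $\chi$ in the support of $\mathsf R_0$. Since $\mathsf O$ is a contraction, $\mathsf O-\mathsf T$ has norm at most $2\sqrt{k/N}$ on each summand of $\Gamma$. This proves (A.1).

**The bad subspace.** Put $\mathsf B=\Pi_{\rm dist}-\Gamma$ and
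$$\mathsf K=\sum_{a\text{-records}}\Pi_=+\sum_{b\text{-records}}(\Pi_=-\Pi_\Omega)\ \ge0 .$$
Each term acts on the query register and the column of one record. The sum of the $\Pi_\Omega$ terms is $\mathsf R\mathsf R^\dagger$.

On the range of $\mathsf B$, the query register equals the column of exactly one record. Also, $\mathsf R^\dagger$ vanishes there, because on distinct states with a given number of records it is a multiple of $\mathsf R_0^\dagger$. Thus $\mathsf K\mathsf B=\mathsf B$, which implies $\mathsf B\le\mathsf K$.

In the ideal run, the state entering $\mathsf O$ is $\phi=(V''\otimes\mathcal Q)\phi_0$, where $\phi_0$ is independent of $V',V''$ and has norm at most one. Here $\mathcal Q$ acts by $V''$ on the columns of $a$-records and by $\overline{V''}$ on those of $b$-records. Its action on rows commutes with $\mathsf K$. Applying Lemma 3.2 to each term of $\mathsf K$ gives
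$$\mathbb E\|\mathsf B\phi\|^2\le k\kappa.\tag{A.2}$$

**The hybrid.** Run the algorithm three times, using $\mathsf O$, $\mathsf T$ and $Z$ respectively. Let $\phi,w,z$ be the states just before a call. The state $w$ is always distinct, so $\Gamma w=(I-\mathsf B)w$. Hence
$$
\begin{aligned}
\mathsf O\phi-\mathsf Tw&=\mathsf O(I-\mathsf B)(\phi-w)+\mathsf O\mathsf B\phi+(\mathsf O-\mathsf T)\Gamma w,\\
Zz-J\mathsf Tw&=Z(z-Jw)+ZJ\mathsf Bw .
\end{aligned}
$$
By (A.1) and (A.2), the first identity gives $\mathbb E\|\phi-w\|\le Ck^{3/2}\sqrt\kappa$ at all times. Since $\|\mathsf Bw\|\le\|\mathsf B\phi\|+\|\phi-w\|$, the second gives $\mathbb E\|z-Jw\|\le Ck^{5/2}\sqrt\kappa$ at the end.

The true acceptance probability is thus within $Ck^{5/2}\sqrt\kappa$ of a number that does not depend on the laws of $V',V''$. The same argument applies to Haar $V',V''$, with $\kappa=2/N$, and in that case $V$ is Haar. This completes the proof of Theorem 1.3. ∎
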